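\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,twoside]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{pty}[2]{\par\smallskip\noindent\emph{Property} #1 (#2).\ }{\par\smallskip}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\renewcommand{\AA}{\mathscr A}
\renewcommand{\SS}{\mathscr S}
\newcommand{\CC}{\mathscr C}
\newcommand{\VV}{\mathscr V}
\newcommand{\sfd}{\mathsf d}
\newcommand{\pp}{\mathfrak p}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\pCE}{\mathsf{pCE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
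\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Continuous carr\'e du champ in metric Sobolev spaces]{Continuous Carr\'e du Champ in Metric Sobolev Spaces: Existence and Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The approximation framework of Fornasier and Sodini \cite{ForSod26} works with an algebra of Lipschitz functions whose squared gradients are continuous. For the Cheeger energy, they replace continuity by a Lusin approximation. We ask whether continuity can instead be obtained by choosing the algebra well. We show that it can on every $\mathrm{RCD}(K,N)$ space, even one with a dense singular set, and on every $\mathrm{RCD}(K,\infty)$ space which is infinite-dimensional almost everywhere. The algebra is dense in the Sobolev space and comes with global orthonormal coordinates. On compact noncollapsed spaces it can even be chosen stable under the carr\'e du champ. Infinitesimal Hilbertianity alone is not enough: we give a counterexample which is bi-Lipschitz to a cube, and which also shows that the Hilbertianity criterion of \cite{ForSavSod23} is not necessary.
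\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The aim of this work is to decide whether the gradients of sufficiently many Sobolev functions on a singular space can be evaluated at points, in a way which depends continuously on the point. The issue arises whenever a Sobolev energy is replaced by a sum over finitely many nodes. This is done in \cite{ForHeiSod25} on the Wasserstein space, and by Fornasier and Sodini \cite{ForSod26} on general metric-measure spaces, in order to recover a function from samples by regularized least squares.

Two routes are followed in \cite{ForSod26}. The first uses an algebra $\AA$ of Lipschitz functions on which the squared asymptotic Lipschitz constant is a quadratic form with values in the continuous functions. Smooth functions on manifolds and cylinder functions on spaces of measures are examples. If $\AA$ is also dense in energy, the Sobolev space is Hilbert, by a criterion of Fornasier, Savar\'e and Sodini \cite[Theorem 2.17]{ForSavSod23}. The second route assumes only Hilbertianity, and uses the carr\'e du champ $\Gamma$ of the Cheeger energy. Since $\Gamma(f,g)$ is then merely measurable, it is modified on a small exceptional set, whose size enters the error bounds.

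The best studied infinitesimally Hilbertian spaces, the RCD spaces, are not among the examples for the first route, and the known results suggest that they should not be. For the usual test functions, $\Gamma(f,g)$ is a Sobolev function, hence quasi-continuous \cite{Sav14,Gig18}. On Alexandrov spaces the metric tensor is continuous on the regular set \cite{OtsShi94}, and the same holds on RCD spaces with an upper curvature bound \cite{KapKelKet19}. But singular points can be dense. De Philippis and N\'u\~nez-Zimbr\'on \cite{DPhNun23} proved that, on a convex surface, the gradient of a function with bounded Laplacian vanishes at every conical point. If these points are dense, such a function has continuous $\Gamma(f,f)$ only when it is constant. Eigenfunctions and heat regularizations are thus ruled out.

This leads to our question: does an infinitesimally Hilbertian space carry \emph{some} dense algebra on which the carr\'e du champ of the Cheeger energy is continuous? We show that the answer is positive under a lower Ricci bound and natural assumptions on the dimension, and negative in general.

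Our main result, Theorem \ref{teo:main}, applies to every $\mathrm{RCD}(K,N)$ space with a probability reference measure, collapsed or not. If $n$ is the essential dimension, we construct Lipschitz functions $u_1,\dots,u_n$ such that
\[
\Gamma(u_i,u_j)=\delta_{ij},\qquad \Gamma(f,g)=\sum_{i=1}^n\partial_if\,\partial_ig,\qquad\text{where }\partial_if:=\Gamma(f,u_i),
\]
and such that the Lipschitz functions with \emph{continuous} derivatives $\partial_if$ form a dense algebra. On this algebra the two routes of \cite{ForSod26} coincide. The same holds with $n=\infty$ on $\mathrm{RCD}(K,\infty)$ spaces which are infinite-dimensional almost everywhere. In Theorem \ref{teo:smooth} we go further for compact spaces with $n>N-1$, which include all compact noncollapsed spaces and all compact finite-dimensional Alexandrov spaces. There we obtain a dense algebra which is stable under the $\partial_i$, and hence under $\Gamma$. Stability under $\Gamma$ is one of the standing assumptions of the classical $\Gamma$-calculus \cite{BakGenLed14}. By \cite{DPhNun23}, stability under the Laplacian cannot be added.

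In the negative direction, Theorem \ref{teo:cube} gives a uniformly elliptic Borel Riemannian metric on the three-dimensional cube which is infinitesimally Hilbertian and has no dense subspace with continuous carr\'e du champ. It does not even have a subspace which is dense in energy and on which the pre-Cheeger energy is quadratic. So the criterion of \cite{ForSavSod23} has no converse. The example also shows that the Ricci bound cannot be replaced by the doubling and Poincar\'e properties, or by bi-Lipschitz charts such as those recently announced at regular points of noncollapsed spaces \cite{OAI26}.

The construction is by convex integration, and several of its ingredients are classical. We use the spirals of Nash \cite{Nas54}, and a version of the folds by which Gromov \cite[2.4.11]{Gro86} maps Riemannian $n$-manifolds isometrically to $\R^n$. Connected components of preimages of small cubes are used as in Petrunin \cite{Pet10} and Cheeger--Kleiner \cite{CheKle13}. In the RCD setting, the results closest to the identity $\Gamma(u_i,u_j)=\delta_{ij}$ seem to be the asymptotically isometric embeddings of \cite{AmbHonPorTew21}, and the theorem of Bate and Tak\'a\v c \cite[Theorem 1.4]{BatTak23} that a typical $1$-Lipschitz map on a suitable subset of almost full measure has Jacobian one. These results concern a single map. Our difficulty is that the $u_i$ have very irregular differentials, and a dense set of functions has to solve $df=\sum_iA_i\,du_i$ with continuous $A_i$. We therefore fold the functions together with the coordinates.

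Some questions remain. We do not know whether an algebra stable under $\Gamma$ exists when $n\le N-1$ or $n=\infty$. Moreover, our algebras come from an infinite iteration, and we make no claim about their numerical implementation.

\section{Lipschitz algebras in metric Sobolev spaces}

Throughout, $(\SS,\sfd)$ is a complete and separable metric space, and $\pp$ is a Borel probability measure with full support. For a locally Lipschitz function $f$, we denote by $\lip f(x)$ the limit as $r\downarrow0$ of its Lipschitz constant on the ball of center $x$ and radius $r$. The \emph{pre-Cheeger energy} is
\[
\pCE(f):=\int_\SS(\lip f)^2\de\pp,\qquad f\in\Lip_b(\SS).
\]
Its relaxation in $L^2(\pp)$ is the \emph{Cheeger energy} $\CE(f)=\int|Df|^2\de\pp$, whose domain is the Sobolev space $H^{1,2}$. The space is \emph{infinitesimally Hilbertian} if $\CE$ is quadratic. In this case $H^{1,2}$ is a separable Hilbert space in which $\Lip_b(\SS)$ is dense, and $|Df|^2=\Gamma(f,f)=:\Gamma(f)$ for a symmetric bilinear map $\Gamma$ with values in $L^1(\pp)$. This map is local and satisfies the chain rule, and $\Gamma(f)\le(\lip f)^2$ a.e.\ for $f\in\Lip_b(\SS)$; see \cite{GigPas20}.

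The following properties of a linear space $\AA\subset\Lip_b(\SS)$ are taken from \cite{ForSod26}.

\begin{pty}{P1}{Density in energy}
Every $f\in H^{1,2}$ is the $L^2$ limit of functions $f_k\in\AA$ with $\pCE(f_k)\to\CE(f)$.
\end{pty}
\begin{pty}{P2}{Quadraticity}
$\pCE$ is a quadratic form on $\AA$.
\end{pty}
\begin{pty}{P2$'$}{Pointwise representation}
There is a symmetric bilinear map $\boldsymbol\Gamma:\AA\times\AA\to L^1(\pp)$ with $\boldsymbol\Gamma(f,f)=(\lip f)^2$ a.e.
\end{pty}
\begin{pty}{P3}{Continuity}
$\boldsymbol\Gamma$ takes values in $\mathrm C_b(\SS)$.
\end{pty}

In general $\boldsymbol\Gamma\ne\Gamma$. We are interested in the counterpart of P3 for the Cheeger energy.

\begin{pty}{C}{Continuous carr\'e du champ}
$\AA$ is dense in $H^{1,2}$, and $\Gamma(f,g)$ has a representative in $\mathrm C_b(\SS)$ for all $f,g\in\AA$.
\end{pty}

An infinitesimally Hilbertian space has \emph{constant dimension} $n\in\{1,2,\dots,\infty\}$ if the infinite matrix $(\Gamma(g_k,g_l))_{k,l}$ has rank $n$ a.e.\ for one, hence for every, dense sequence $(g_k)$ in $H^{1,2}$.

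\subsection{Ricci curvature bounds}
Until the end of Section \ref{sec:constr} we make the following assumption.

\begin{pty}{R}{Ricci bound}
$(\SS,\sfd,\pp)$ is an $\mathrm{RCD}(K,\infty)$ space of constant dimension $n$. If $n<\infty$, it is locally compact.
\end{pty}

Every $\mathrm{RCD}(K,N)$ space with $N<\infty$, other than a point, satisfies R, with $n\le N$ its essential dimension \cite{BruSem20,GigPas22}. We use the following facts on $\mathrm{RCD}(K,\infty)$ spaces, see \cite[Section 6]{AmbGigSav14} and \cite[Section 3]{AmbGigSav15}. They are infinitesimally Hilbertian length spaces. The heat semigroup has a pointwise version $P_tg(x)=\int g\de\mu_{t,x}$, where the probability measures $\mu_{t,x}\ll\pp$ converge weakly to $\delta_x$ as $t\downarrow0$. For a locally bounded function $c$ on $(0,\infty)$,
\begin{align}
\Lip(P_tg)&\le c(t)\|g\|_\infty&&\text{for }g\in L^\infty(\pp),\label{eq:feller}\\
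(\lip P_tf)^2&\le e^{-2Kt}P_t\Gamma(f)\quad\text{everywhere}&&\text{for }f\in\Lip_b(\SS).\label{eq:BE}
\end{align}
Estimate \eqref{eq:BE} is usually stated for the slope. It holds for $\lip$ as well, because its right-hand side is continuous and $\SS$ is a length space.

\subsection{A pointwise differential calculus}
Let $\VV\subset\Lip_b(\SS)$ be the linear span of the functions
\[
\int_0^\infty\kappa(r)P_rg\de r,\qquad g\in L^\infty(\pp),\quad\kappa\in\mathrm C_c^\infty(0,\infty).
\]
We write $R_mg$ for this function when $\kappa$ is a fixed probability density supported in $(0,1/m)$. For $g\in\Lip_b(\SS)$ we have $\Lip(R_mg)\le e^{|K|/m}\Lip(g)$, and $R_mg\to g$ pointwise and in $H^{1,2}$. Hence $\VV$ is dense and separates points.

Let $\tau$ be the metric topology if $n<\infty$, and the topology generated by $\VV$ if $n=\infty$. In both cases $\tau$ is Hausdorff, Lindel\"of, and not finer than the metric topology. Neighborhoods, supports and local finiteness will refer to $\tau$. We denote by $\CC$ the algebra of functions which are locally of the form $\varphi\circ F$, with $F\in\VV^k$ and $\varphi\in\mathrm C^\infty(\R^k)$.

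\begin{lemma}\label{le:calculus}
The following statements hold.
\begin{enumerate}
\item[(i)] Given $F\in\CC^k$, $x\in\SS$ and $\eps>0$, every $y$ in a neighborhood of $x$ satisfies
\[
\lip(a\cdot F)(y)\le\lip(a\cdot F)(x)+\eps|a|\qquad\text{for all }a\in\R^k.
\]
\item[(ii)] If $f\in\CC\cap\Lip_b(\SS)$, then $(\lip f)^2=\Gamma(f)$ a.e.
\item[(iii)] For every $x\in\SS$, the map $f\mapsto(\lip f(x))^2$ is a quadratic form on $\CC$ of rank at most $n$.
\item[(iv)] If $E$ is compact and $U\supset E$ is open, there is a Lipschitz function $\chi\in\CC$ with values in $[0,1]$, supported in $U$ and equal to $1$ near $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $f\in\VV$. For small $s$ we have $f=P_sf_s$, where $f_s$ is obtained by replacing each kernel $\kappa$ by $\kappa(\cdot+s)$. By \eqref{eq:feller}, $\Lip(f_s-f)\to0$ as $s\downarrow0$. Thus \eqref{eq:BE} gives $(\lip f)^2\le P_s\Gamma(f)+\omega(s)$ everywhere, with $\omega$ nondecreasing and $\omega(0+)=0$. Conversely, $P_s\Gamma(f)(x)\le\int(\lip f)^2\de\mu_{s,x}$, and $\lip f$ is bounded and $\sfd$-upper semicontinuous. We conclude that
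\begin{equation}\label{eq:pointwise}
(\lip f(x))^2=\lim_{s\downarrow0}P_s\Gamma(f)(x)\qquad\text{for every }x\in\SS.
\end{equation}
So $(\lip f(x))^2$ is quadratic in $f\in\VV$, and $(\lip f)^2=\Gamma(f)$ a.e. Moreover, $(\lip f)^2$ is the infimum over large $m$ of the $\tau$-continuous functions $R_m\Gamma(f)+\omega(1/m)$. Hence it is $\tau$-upper semicontinuous.

If $f=\varphi\circ F$ near $x$, then $\lip\big(f-\nabla\varphi(F(x))\cdot F\big)(x)=0$. This extends quadraticity and upper semicontinuity from $\VV$ to $\CC$, without increasing the rank. Together with the locality and the chain rule for $\Gamma$, it also gives (ii). Statement (i) follows from upper semicontinuity, applied to a finite net of unit vectors $a$.

To bound the rank, let $n<\infty$ and suppose that $f_1,\dots,f_{n+1}\in\VV$ are orthonormal at $x$. By (i), the eigenvalues of $(\Gamma(f_i,f_j))_{i,j}$ are at most $(1+\eps)^2$ a.e.\ near $x$. This matrix has rank at most $n$ a.e., so its trace is at most $n(1+\eps)^2$ a.e.\ near $x$. Now \eqref{eq:pointwise} gives $n+1\le n(1+\eps)^2$, which is false for small $\eps$.

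By taking functions of the form $1-\prod_j(1-\chi_j)$, it is enough to prove (iv) for $E=\{x\}$. If $n=\infty$, the definition of $\tau$ provides a function $\varphi\circ F$ as required. If $n<\infty$, choose a compact ball $B\subset U$ of center $x$ and radius $r$. The equi-Lipschitz functions $R_m(\sfd(\cdot,x)\wedge r)$ converge uniformly on $B$, so one of them, say $f$, is within $r/10$ of $\sfd(\cdot,x)$ on $B$. Take $\chi=\varphi\circ f$ on $B$ and $\chi=0$ elsewhere, with $\varphi=1$ on $(-\infty,r/5]$ and $\varphi=0$ on $[r/2,\infty)$.
\end{proof}

Let $T_x$ be the Hilbert space dual to $\CC$ with the seminorm $f\mapsto\lip f(x)$, and let $B_x$ be its closed unit ball. Thus $\dim T_x\le n$ at \emph{every} point. We write $df(\xi):=\xi(f)$, and call the vector of $T_x$ which represents $df$ the gradient of $f$. The chain rule holds for $d$.

For $F\in\CC^k$, the set $dF(B_x)\subset\R^k$ is compact and convex, with support function $a\mapsto\lip(a\cdot F)(x)$. By Lemma \ref{le:calculus}(i), any neighborhood of it contains $dF(B_y)$ for all $y$ near $x$. Consequently, a strict inequality between continuous functions of the base point and of finitely many differentials, if valid on $B_x$, is valid on $B_y$ for $y$ near $x$. We refer to this as \emph{openness}.

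We set $\HH:=\R^n$ if $n<\infty$ and $\HH:=\ell^2$ if $n=\infty$. In the second case, $\CC^n$ denotes the space of sequences in $\CC$ with locally finite supports, and the maps called $u$ or $u'$ in Section \ref{sub:pert} are required to have infinitely many identically vanishing components. The symbol $\|\cdot\|$ denotes the pointwise operator norm. Since $\SS$ is a length space, $\|du\|\le\theta$ on $\SS$ implies that $u$ is $\theta$-Lipschitz. A \emph{tolerance} is a function $\SS\to(0,1]$ which is locally bounded away from zero.

\section{Orthonormal coordinates and continuous derivatives}\label{sec:constr}

We look for a map $u:\SS\to\HH$ with orthonormal differentials, and for many functions $v$ such that $dv=A\cdot du$ with $A$ continuous. In Section \ref{sub:pert} we show how to improve approximate solutions of these two problems. In Section \ref{sub:main} we iterate.

\subsection{Perturbation of approximate solutions}\label{sub:pert}
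The first lemma folds $n+1$ functions into $n$. After a small perturbation, the differentials of the former are continuous combinations of those of the latter. Let $J:\R^n\to\R^{n+1}$ be the inclusion $Jp=(p,0)$.

\begin{lemma}\label{le:fold}
Let $n<\infty$, let $\Phi=(u,h)\in\CC^n\times\CC$ with $h$ compactly supported, and let $\eps>0$. There are $u'\in\CC^n$, $\Phi'\in\CC^{n+1}$, and an $(n+1)\times n$ matrix $M$ with entries in $\CC$ and $\|M\|\le1$, such that $(u',\Phi',M)=(u,\Phi,J)$ outside $\supp h$, $|u'-u|+|\Phi'-\Phi|\le\eps$, and
\[
|du'|\le|d\Phi|+\eps,\qquad|d\Phi'-M\,du'|\le\eps\qquad\text{on every }B_x.
\]
\end{lemma}

\begin{proof}
Given a linear hyperplane $\Pi\subset\R^n\times\R$, let $\mathcal R_\Pi$ be the set of triples $(z,y,M)$, with $z\in\R^n$, $y\in\R^{n+1}$ and $\|M\|\le1$, such that
\[
|p+qz|\le|(p,q)|,\qquad(p,q)+qy=M(p+qz)\qquad\text{for all }(p,q)\in\Pi.
\]
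The triple $\beta:=(0,(0,-1),J)$ satisfies these conditions on all of $\R^{n+1}$.

We claim that there are $z^\pm\in\R^n$ and $\lambda\in[0,1]$ with $\lambda z^++(1-\lambda)z^-=0$, such that both maps $(p,q)\mapsto p+qz^\pm$ are isometries of $\Pi$ onto $\R^n$. If $\Pi=\{q=0\}$, take $z^\pm=0$. Otherwise $\Pi$ is spanned by $\Pi\cap\{q=0\}$ and by a unit vector $(a\nu,b)$, where $b>0$ and $\nu\in\R^n$ is a unit normal to $\Pi\cap\{q=0\}$. In this case take $z^\pm=(\pm1-a)\nu/b$ and $\lambda=(1+a)/2$.

Let $M^\pm$ be the inverse isometries. By convexity, $\mathcal R_\Pi$ contains the segments from $\beta$ to $(z^\pm,(z^\pm,-1),J)$, and the segments from there to $(z^\pm,0,M^\pm)$. Parametrizing them so as to stop at the corners, we get a smooth path $c:[-1,1]\to\mathcal R_\Pi$ with $c(0)=\beta$ and $c(\pm1)=(z^\pm,0,M^\pm)$.

For every $x$, the space $d\Phi(T_x)$ lies in some hyperplane. By openness we can therefore cover $\supp h$ by open sets $U_1,\dots,U_m$, with associated paths $c_\alpha$ and numbers $\lambda_\alpha$, so that
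\begin{equation}\label{eq:almost}
|du+z\,dh|\le|d\Phi|+\eps/2,\qquad|d\Phi+y\,dh-M(du+z\,dh)|\le\eps/2
\end{equation}
on $B_x$, whenever $x\in U_\alpha$ and $(z,y,M)$ lies on $c_\alpha$. By Lemma \ref{le:calculus}(iv) there are nonnegative Lipschitz functions $\chi_\alpha\in\CC$, supported in $U_\alpha$, such that $\sum\chi_\alpha\le1$, with equality on $\supp h$.

We now build a loop which spends the time $\chi_\alpha(x)$ on $c_\alpha$. Put $s_\alpha=\chi_1+\dots+\chi_\alpha$, $s_0=0$, and $t_\alpha=s_{\alpha-1}+\lambda_\alpha\chi_\alpha$. Given $\kappa>0$, let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\kappa]$ and to $1$ on $[2\kappa,\infty)$. For $t\in[0,1]$ define
\[
(z,y,M)(x,t):=\beta+\sum_\alpha\Big[c_\alpha\big(\psi(t-s_{\alpha-1})\psi(t_\alpha-t)-\psi(t-t_\alpha)\psi(s_\alpha-t)\big)-\beta\Big].
\]
The term of index $\alpha$ vanishes unless $s_{\alpha-1}+\kappa<t<s_\alpha-\kappa$, which forces $x\in U_\alpha$. So at most one term is nonzero, and \eqref{eq:almost} holds for all $(x,t)$. The triple equals $\beta$ near $t=0$ and $t=1$, and extends to a smooth function of $(\chi_1,\dots,\chi_m,t)$ which is $1$-periodic in $t$.

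Outside a set of times of measure $O(\kappa)$, the triple equals $c_\alpha(1)$ on $(s_{\alpha-1},t_\alpha)$ and $c_\alpha(-1)$ on $(t_\alpha,s_\alpha)$. Hence the mean $\mu(x)$ of $(z,y)$ over a period is $O(\kappa)$, uniformly on $\supp h$. Let $Z(x,t):=\int_0^t\big((z,y)(x,r)-\mu(x)\big)\de r$, which is periodic in $t$, and set
\[
(u',\Phi'):=(u,\Phi)+\delta Z(\cdot,h/\delta),\qquad M:=M(\cdot,h/\delta).
\]
Where $h=0$ these are $u$, $\Phi$ and $J$. On $\supp h$ we have
\[
d(u',\Phi')=d(u,\Phi)+(z,y)(\cdot,h/\delta)\,dh-\mu\,dh+O(\delta).
\]
The conclusion follows from \eqref{eq:almost}, taking first $\kappa$ and then $\delta$ small.
\end{proof}

The next result removes the error $dv-A\cdot du$ at the cost of a controlled change of $A$.

\begin{proposition}\label{prop:absorb}
Let $u,A\in\CC^n$, $v\in\CC$ and $\theta,L>0$. Suppose that for every $x$ there are $h_x\in\CC$, a finitely supported $b_x\in\HH$, and $c_x\in\R$, such that $|b_x|^2+c_x^2\le L^2$ and
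\begin{equation}\label{eq:hyp}
|du|^2+(dh_x)^2\le\theta^2,\qquad dv-A\cdot du=b_x\cdot du+c_x\,dh_x\qquad\text{on }B_x.
\end{equation}
Then, for every $\eta>0$ and every tolerance $\eps$, there are $u',A'\in\CC^n$ and $v'\in\CC$ with
\[
|u'-u|+|v'-v|\le\eps,\quad\|du'\|\le\theta+\eta,\quad|A'-A|\le L,\quad\|dv'-A'\cdot du'\|\le\eta.
\]
\end{proposition}

\begin{proof}
Put $e:=dv-A\cdot du$, and consider the tolerance $\eps':=\min(\eps,\eta/2)/(1+|A|+\|dA\|)$. It is enough to find $u',D\in\CC^n$ and $g\in\CC$ with
\begin{equation}\label{eq:goal}
|u'-u|+|g|\le\eps',\quad\|du'\|\le\theta+\eta,\quad|D|\le L,\quad\|e+dg-D\cdot du'\|\le\eta/2.
\end{equation}
Indeed, $v':=v+A\cdot(u'-u)+g$ and $A':=A+D$ then satisfy
\[
dv'-A'\cdot du'=e+dg-D\cdot du'+(u'-u)\cdot dA.
\]

\emph{Step 1: additional coordinates.} By openness, every $x$ has a neighborhood $U_x$ on which $\eps'$ is bounded away from zero and such that, on $B_y$ for $y\in U_x$,
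\[
|du|^2+(dh_x)^2\le(\theta+\eta/4)^2,\qquad|e-b_x\cdot du-c_x\,dh_x|\le\eta/4.
\]
If $n<\infty$ we take $U_x$ relatively compact. Choose functions $\chi_1,\chi_2,\dots$ as in Lemma \ref{le:calculus}(iv), with $\chi_\alpha$ supported in some $U_{x_\alpha}$, so that the interiors of the sets $\{\chi_\alpha=1\}$ cover $\SS$. The functions
\[
\rho_\alpha:=\sin(\pi\chi_\alpha/2)\prod_{\gamma<\alpha}\cos(\pi\chi_\gamma/2)
\]
are Lipschitz, have locally finite supports, and satisfy $\sum\rho_\alpha^2=1$. Write $h_\alpha,b_\alpha,c_\alpha$ for the data at $x_\alpha$, and set
\[
w_\alpha:=\delta_\alpha\rho_\alpha\Big(\cos\frac{h_\alpha}{\delta_\alpha},\,\sin\frac{h_\alpha}{\delta_\alpha}\Big),\qquad\nu_\alpha:=\Big(-\sin\frac{h_\alpha}{\delta_\alpha},\,\cos\frac{h_\alpha}{\delta_\alpha}\Big).
\]
Then $|dw_\alpha|^2=\rho_\alpha^2(dh_\alpha)^2+\delta_\alpha^2(d\rho_\alpha)^2$ and $\nu_\alpha\cdot dw_\alpha=\rho_\alpha\,dh_\alpha$. Let $w:=(w_\alpha)_\alpha$ and $D^0:=\big(\sum_\alpha\rho_\alpha^2b_\alpha,\,(\rho_\alpha c_\alpha\nu_\alpha)_\alpha\big)$, so that
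\[
D^0\cdot d(u,w)=\sum_\alpha\rho_\alpha^2\,(b_\alpha\cdot du+c_\alpha\,dh_\alpha).
\]
If the constants $\delta_\alpha>0$ are small enough, we obtain
\begin{equation}\label{eq:step1}
|w|\le\eps',\quad\|d(u,w)\|\le\theta+\eta/2,\quad|D^0|\le L,\quad\|e-D^0\cdot d(u,w)\|\le\eta/4.
\end{equation}

If $n=\infty$, we define $u'$ by placing the components of $w$ in positions where $u$ vanishes identically, leaving infinitely many such positions unused. We define $D$ by taking the coefficients of $dw$ in the positions just filled, and those of $du$ in the others. Then \eqref{eq:goal} holds with $g=0$.

\emph{Step 2: removal of the additional coordinates.} Let $n<\infty$. List the scalar components of $w$ as $w^1,w^2,\dots$; their supports are compact and locally finite. Start from $u^0=u$ and $g^0=0$. Suppose that we have $u^j$, $g^j$, and a vector $D^j$ with $|D^j|\le L$, indexed by the components of $\Psi^j:=(u^j,w^{j+1},w^{j+2},\dots)$.

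Apply Lemma \ref{le:fold} to $\Phi=(u^j,w^{j+1})$, obtaining $u^{j+1}$, $\Phi'$ and $M$. Let $\widehat D$ be the vector of the first $n+1$ entries of $D^j$. Define $g^{j+1}:=g^j+\widehat D\cdot(\Phi'-\Phi)$, and define $D^{j+1}$ by replacing $\widehat D$ with $M^\top\widehat D$. Then $|D^{j+1}|\le L$, and the error $e+dg^j-D^j\cdot d\Psi^j$ changes by
\[
\widehat D\cdot(d\Phi'-M\,du^{j+1})+(\Phi'-\Phi)\cdot d\widehat D.
\]
As $\supp w^{j+1}$ is compact, we can make the norm of this change, and the increase of $\|d\Psi^j\|$, at most $2^{-j-3}\eta$. We can also ensure that $|u^{j+1}-u^j|+|g^{j+1}-g^j|\le2^{-j-1}\eps'$.

Outside $\supp w^{j+1}$, this step changes neither $u^j$, nor $g^j$, nor the first $n$ entries of $D^j$. These three sequences are therefore locally eventually constant. By \eqref{eq:step1}, their limits $u'$, $g$ and $D$ satisfy \eqref{eq:goal}.
\end{proof}

The last perturbation increases the energy of one coordinate to nearly its largest possible value.

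\begin{lemma}\label{le:saturate}
Let $u\in\CC^n$ be bounded, with $\|du\|\le\theta$ for some $\theta>0$. For every index $i$, every $\eta>0$ and every tolerance $\eps$, there is $u'\in\CC^n$ with
\[
|u'-u|\le\eps,\qquad\|du'\|\le\theta+\eta,\qquad\CE(u_i')\ge\theta^2-\eta.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\theta=1$. Fix a small $\gamma>0$ and a sequence $(g_k)\subset\VV$ which is dense in $H^{1,2}$. By Lusin's theorem there is a $\sfd$-compact set $E$ with $\pp(E)>1-\gamma$ on which the $dg_k$ span a space of dimension $n$, and on which all scalar products among the $dg_k$ and the $du_j$ are continuous. On $E$, the topology $\tau$ coincides with the metric one.

Fix $x\in E$ and write $T=du:T_x\to\HH$. We claim that there are a finitely supported $a\in\HH$, a function $h$ in the span of the $g_k$, and numbers $t_-<0<t_+$, such that at $x$
\begin{equation}\label{eq:laminate}
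\|du+t_\pm a\,dh\|\le1,\qquad\|du_i+t_\pm a_i\,dh\|=1.
\end{equation}
Let $a$ be the $i$-th column of the nonnegative matrix $I-TT^*$. If $a_i=0$, take $h=0$. Otherwise choose $h$ with a nonzero gradient $\xi$ such that $T\xi=\sigma a$ for some $\sigma\in\R$. This is possible for $n<\infty$ because $T$ is either invertible or has a kernel, and for $n=\infty$ because $T$ has finite rank. The operator $T_t:=T+t\,a\,dh$ satisfies
\[
T_tT_t^*=TT^*+(2\sigma t+|\xi|^2t^2)\,a\otimes a.
\]
Let $t_\pm$ be the roots of $2\sigma t+|\xi|^2t^2=1/a_i$. By the Cauchy--Schwarz inequality, $a\otimes a/a_i\le I-TT^*$, and the two sides have the same $(i,i)$ entry. This proves \eqref{eq:laminate}.

By openness and convexity, $x$ has a neighborhood $U$ on which $\|du+t\,a\,dh\|\le1+\gamma$ for all $t\in[t_-,t_+]$. We shrink $U$ so that $\eps$ is bounded away from zero on $U$, and $\|du_i+t_\pm a_i\,dh\|\ge1-\gamma$ on $U\cap E$. Cover $E$ by finitely many such sets $U_\alpha$, with data $a^\alpha,h_\alpha,t^\alpha_\pm$. Choose disjoint compact sets $E_\alpha\subset E\cap U_\alpha$ of total measure larger than $1-\gamma$. Then choose functions $\chi_\alpha$ as in Lemma \ref{le:calculus}(iv), equal to $1$ near $E_\alpha$, with disjoint supports contained in the $U_\alpha$.

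Let $\zeta_\alpha$ be a smooth $1$-periodic function whose derivative takes values in $[t^\alpha_-,t^\alpha_+]$, and takes one of the two extreme values on a fraction at least $1-\gamma$ of the period. Set
\[
u':=u+\delta\sum_\alpha\chi_\alpha\,\zeta_\alpha(h_\alpha/\delta+s)\,a^\alpha.
\]
For small $\delta$ and all $s\in[0,1]$ we have $|u'-u|\le\eps$ and $\|du'\|\le1+2\gamma$. By Fubini's theorem we can choose $s$ so that $\|du_i'\|\ge1-\gamma$ on a subset of $\bigcup E_\alpha$ of measure at least $(1-\gamma)^2$. Lemma \ref{le:calculus}(ii) then gives $\CE(u_i')\ge(1-\gamma)^4$, and $\gamma$ was arbitrary.
\end{proof}

\subsection{An algebra with continuous carr\'e du champ}\label{sub:main}
We can now prove the main result.

\begin{theorem}\label{teo:main}
Let $(\SS,\sfd,\pp)$ satisfy property R. There is a bounded $1$-Lipschitz map $u:\SS\to\HH$ such that, setting $\partial f:=(\Gamma(f,u_i))_i$, the following statements hold.
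\begin{enumerate}
\item[(i)] $\Gamma(u_i,u_j)=\delta_{ij}$ and $\Gamma(f,g)=\partial f\cdot\partial g$ a.e., for all $f,g\in H^{1,2}$.
\item[(ii)] The functions $f\in\Lip_b(\SS)$ for which $\partial f$ has a representative in $\mathrm C_b(\SS;\HH)$ form a unital algebra $\AA$ which is dense in $H^{1,2}$.
\item[(iii)] $\lip f(x)=|\partial f(x)|$ for every $f\in\AA$ and every $x\in\SS$.
\end{enumerate}
In particular, $\AA$ satisfies P1, P2, P2$\,'$, P3 and C, and $\pCE=\CE$ on $\AA$.
\end{theorem}

\begin{proof}
Let $(f_j)\subset\VV$ be a sequence of $\frac12$-Lipschitz functions with dense linear span, in which every term is repeated infinitely often. We fix in advance a sequence of tasks, one for each step $k\ge1$. For every $j$, it contains the task $\mathrm{New}_j$ once, and the task $\mathrm{Corr}_j$ infinitely many times after that. For every coordinate index $i$, it contains the task $\mathrm{Sat}_i$ infinitely many times.

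\emph{Step 1: the iteration.} Let $u^0=0$ and $\theta_k:=1-2^{-k-1}$. After step $k$ we shall have a map $u^k\in\CC^n$ and, for each $j$ such that $\mathrm{New}_j$ has been performed, a pair $(v_j^k,A_j^k)\in\CC\times\CC^n$, with
\begin{equation}\label{eq:induction}
\|du^k\|\le\theta_k,\qquad\sup_\SS\|dv_j^k-A_j^k\cdot du^k\|<4^{-k'-1}.
\end{equation}
Here $k'$ is the first step after $k$ whose task is $\mathrm{Corr}_j$. Step $k$ uses a tolerance $\eps_k\le2^{-k}$, specified below, and a number $\eta\le2^{-k-2}$, which is taken small enough for the pair being treated to satisfy \eqref{eq:induction}. Write $u=u^{k-1}$.

\emph{Task $\mathrm{New}_j$.} We apply Proposition \ref{prop:absorb} with $v=f_j$, $A=0$, $\theta=\theta_{k-1}$ and $L=2$. To check \eqref{eq:hyp} at $x$, let $T:=du/\theta$ and let $\xi$ be the gradient of $f_j$, so that $|\xi|\le\theta$. Take $b_x:=T\xi/\theta$, $c_x:=1$ and $h_x:=f_j-b_x\cdot u$. Then $|b_x|\le1$. For $\zeta\in B_x$, the Cauchy--Schwarz inequality for the nonnegative operator $I-T^*T$ gives
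\[
dh_x(\zeta)^2=\langle(I-T^*T)\xi,\zeta\rangle^2\le\theta^2(1-|T\zeta|^2)=\theta^2-|du(\zeta)|^2.
\]
The output of the proposition is $(u^k,v_j^k,A_j^k)$.

\emph{Task $\mathrm{Corr}_j$.} We apply Proposition \ref{prop:absorb} to $v=v_j^{k-1}$ and $A=A_j^{k-1}$, with
\[
L=c_x=2^{-k},\qquad b_x=0,\qquad h_x=2^k\big(v-A(x)\cdot u\big).
\]
By \eqref{eq:induction}, $|dh_x|\le2^{-k-2}$ on $B_x$. So \eqref{eq:hyp} holds with $\theta=\theta_{k-1}+2^{-k-2}$, and $\theta+\eta\le\theta_k$.

\emph{Task $\mathrm{Sat}_i$.} Lemma \ref{le:saturate}, with $\theta=\theta_{k-1}$, gives $u^k$ with $\CE(u_i^k)>1-2^{2-k}$. By lower semicontinuity there is $r_k>0$ such that the same bound holds for all functions uniformly within $r_k$ of $u_i^k$. We require $\eps_l\le2^{-l}r_k$ for all $l>k$.

In all three cases, each pair which is not being treated is updated by
\begin{equation}\label{eq:passive}
A_j^k:=A_j^{k-1},\qquad v_j^k:=v_j^{k-1}+A_j^{k-1}\cdot(u^k-u^{k-1}).
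\end{equation}
Its error changes by $(u^k-u^{k-1})\cdot dA_j^{k-1}$. There are finitely many such pairs, and $|A_j^{k-1}|$ and $\|dA_j^{k-1}\|$ are locally bounded. So we can choose $\eps_k$ in such a way that \eqref{eq:induction} persists for them and $|v_j^k-v_j^{k-1}|\le2^{-k}$.

\emph{Step 2: the limit.} The sequences $u^k$, $v_j^k$ and $A_j^k$ converge uniformly, to limits $u$, $v_j$ and $A_j$. All these maps are bounded. The maps $A_j$ are continuous and $|A_j^k|\le3$. The $u^k$ are $1$-Lipschitz and the $v_j^k$ are $4$-Lipschitz, so that $u_i^k\to u_i$ and $v_j^k\to v_j$ weakly in $H^{1,2}$. Moreover, $\|v_j-f_j\|_\infty\to0$ as $j\to\infty$.

Since $u$ is $1$-Lipschitz, $(\Gamma(u_i,u_j))_{i,j}\le I$ a.e. The tasks $\mathrm{Sat}_i$ give $\CE(u_i)\ge1$. Hence the diagonal entries equal $1$ a.e., and the matrix is the identity.

Let $g\in H^{1,2}$ and $\partial^kg:=(\Gamma(g,u_i^k))_i$. By Lemma \ref{le:calculus}(ii) and \eqref{eq:induction}, we have a.e.
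\[
|\partial^kg|^2\le\Gamma(g),\qquad|\Gamma(v_j^k,g)-A_j^k\cdot\partial^kg|\le4^{-k}\,\Gamma(g)^{1/2}.
\]
For bounded $\varphi$, the functional $f\mapsto\int\varphi\,\Gamma(f,g)\de\pp$ is continuous on $H^{1,2}$. Thus $\partial^kg\to\partial g$ weakly in $L^2(\pp;\HH)$, and $\Gamma(v_j^k,g)\to\Gamma(v_j,g)$ weakly in $L^2(\pp)$. We obtain
\begin{equation}\label{eq:limit}
|\partial g|^2\le\Gamma(g),\qquad\Gamma(v_j,g)=A_j\cdot\partial g\qquad\text{a.e.}
\end{equation}
Taking $g=u_i$ gives $\partial v_j=A_j$, so $v_j\in\AA$.

Every term of $(f_j)$ is repeated infinitely often, so it is the weak limit in $H^{1,2}$ of a subsequence of $(v_j)$. Hence the $v_j$ have dense linear span, and (i) follows from \eqref{eq:limit} by continuity. The Leibniz rule shows that $\AA$ is an algebra, which proves (ii).

\emph{Step 3: the asymptotic Lipschitz constant.} Let $f\in\AA$, and let $\gamma$ be a rectifiable curve from $x$ to $y$. By \eqref{eq:BE},
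\[
|P_tf(x)-P_tf(y)|\le e^{-Kt}\int_\gamma\big(P_t|\partial f|^2\big)^{1/2}.
\]
As $|\partial f|$ is bounded and continuous, letting $t\downarrow0$ gives $|f(x)-f(y)|\le\int_\gamma|\partial f|$. In a length space this implies $\lip f\le|\partial f|$ everywhere. The opposite inequality holds a.e., hence on a dense set, hence everywhere by the upper semicontinuity of $\lip f$.
\end{proof}

\begin{remark}[Least squares approximation]
By Theorem \ref{teo:main}, the error bounds of \cite[Section 3.1]{ForSod26} hold for subspaces of $\AA$ with the Cheeger energy itself, without the additional parameter of \cite[Section 3.2]{ForSod26}.

Continuity also allows nodes which are not random. Let $\pp_m$ be any probability measures converging weakly to $\pp$, for instance empirical measures carried by the singular set. Let $\mathcal V_k\subset\AA$ be increasing finite-dimensional spaces with dense union, and let $f\in\mathrm C_b(\SS)$ and $\lambda>0$. Consider the minimization of
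\[
\int_\SS\big(|f-g|^2+\lambda|\partial g|^2\big)\de\pp_m,\qquad g\in\mathcal V_k.
\]
As $m\to\infty$, the coefficients of the normal equations converge to those of the Galerkin system for $\|f-g\|^2_{L^2(\pp)}+\lambda\CE(g)$, which is positive definite. Letting first $m\to\infty$ and then $k\to\infty$, the minimizers therefore converge in $H^{1,2}$ to $(I-\lambda\Delta)^{-1}f$.
\end{remark}

\subsection{An algebra stable under the carr\'e du champ}
In this subsection $\SS$ is a compact $\mathrm{RCD}(K,N)$ space of essential dimension $n>N-1$. This covers the noncollapsed case $n=N$, and in particular Alexandrov spaces with their normalized Hausdorff measure \cite{Pet11,ZhaZhu10}. By the Bishop--Gromov inequality there is $C_0$ such that every ball of radius $R$ is covered by at most $C_0(R/r)^N$ balls of radius $r\le R$. We use this for a quantitative form of the general position argument by which light maps are constructed in dimension theory.

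\begin{lemma}\label{le:light}
For every $\eps\in(0,1)$ there is $\Lambda\ge1$ with the following property. Given a $1$-Lipschitz map $u:\SS\to\R^n$ and $s>0$, there is an $\eps$-Lipschitz map $w:\SS\to\R^n$ with $|w|\le s$ such that every connected set $W$ with $\diam\,(u+w)(W)\le s/\Lambda$ satisfies $\diam W\le4s$.
\end{lemma}

\begin{proof}
The constant $C_0$ is invariant under scaling, so we may assume $s=1$. We first prove a local claim. For every $\sigma\in(0,1)$ there is $\varrho\in(0,\sigma)$ such that, given a $2$-Lipschitz map $F:\SS\to\R^n$ and $x_0\in\SS$, there is a $\sigma$-Lipschitz map $\psi:\R\to\R^n$, vanishing outside $(1,2)$, with the following property: if a connected set meets both $\{\sfd(\cdot,x_0)\le1\}$ and $\{\sfd(\cdot,x_0)\ge2\}$, then its image under $F+\psi(\sfd(\cdot,x_0))$ has diameter larger than $\varrho$.

Fix an integer $m$ with $m(n+1-N)>n$. Divide $[1,2]$ into $2m+1$ equal intervals, and let $I_1,\dots,I_m$ be the even-numbered ones. Below, $C$ depends only on $C_0,N,n,m,\sigma$. Cover $\{\sfd(\cdot,x_0)\le2\}$ by at most $C\varrho^{-N}$ balls of radius $\varrho$. By averaging, there is $r_j\in I_j$ such that the sphere $\Sigma_j:=\{\sfd(\cdot,x_0)=r_j\}$ meets at most $C\varrho^{1-N}$ of them. So the $2\varrho$-neighborhood $E_j$ of $F(\Sigma_j)$ has volume at most $C\varrho^{n+1-N}$.

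Let $t_1,\dots,t_m$ be independent and uniformly distributed in the ball of $\R^n$ of radius $\sigma/(4m+2)$. The sets $E_j+t_j$ lie in the ball of radius $7$ about $F(x_0)$, and a given point belongs to all of them with probability at most $C\varrho^{m(n+1-N)}$. For small $\varrho$ we can thus fix the $t_j$ so that $\bigcap_j(E_j+t_j)$ has smaller volume than a ball of radius $\varrho$. Let $\psi$ be the piecewise affine map with $\psi(r_j)=t_j$ and $\psi(1)=\psi(2)=0$. A connected set as in the claim meets every $\Sigma_j$. If its image had diameter at most $\varrho$, the open ball of radius $\varrho$ about any image point would lie in $\bigcap_j(E_j+t_j)$. This proves the claim.

Now split a maximal $1$-separated subset of $\SS$ into $q$ families which are $5$-separated, where $q$ depends only on $C_0$ and $N$. Starting from $u$, treat the families in turn. For the $i$-th family, apply the claim at all its points to the current map, with constants $\sigma_i$ and $\varrho_i$, where $\sigma_1=\eps/2$ and $\sigma_{i+1}=\varrho_i/8$. Within a family the perturbations have disjoint supports, so their sum is $\sigma_i$-Lipschitz and bounded by $\sigma_i$. The total perturbation $w$ is thus $\eps$-Lipschitz and bounded by $1$. The perturbations after the $i$-th family add up to at most $\varrho_i/7$. Every connected set of diameter larger than $4$ crosses one of the annuli, so its image under $u+w$ has diameter larger than $\varrho_q/2$. Take $\Lambda=2/\varrho_q$.
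\end{proof}

\begin{theorem}\label{teo:smooth}
Let $(\SS,\sfd,\pp)$ be a compact $\mathrm{RCD}(K,N)$ space of essential dimension $n>N-1$. The map $u$ of Theorem \ref{teo:main} can be chosen so that the algebra $\AA^\infty$ of functions which are locally of the form $\varphi\circ u$, with $\varphi\in\mathrm C^\infty(\R^n)$, is dense in $H^{1,2}$. We have $\AA^\infty\subset\AA$, the operators $\partial_1,\dots,\partial_n$ are commuting derivations of $\AA^\infty$, and
\[
\Gamma(f,g)\in\AA^\infty\qquad\text{for all }f,g\in\AA^\infty.
\]
\end{theorem}

\begin{proof}
If $f=\varphi\circ u$ on an open set, then $\partial_if=(\partial_i\varphi)\circ u$ there, by the chain rule. So only the density has to be proved.

In the proof of Theorem \ref{teo:main}, we insert one more step immediately after each $\mathrm{New}_j$. Let $k$ be the number of this step, and let $\Lambda$ be given by Lemma \ref{le:light} for $\eps=2^{-k-2}$. Since $\Lambda$ is known in advance, we can perform $\mathrm{New}_j$ so that the supremum in \eqref{eq:induction} for this $j$ is also smaller than $1/\Lambda$. We choose $\eps_k$ so that the update \eqref{eq:passive} preserves this bound too.

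Write $A=A_j^{k-1}$, so that $|A|\le2$. Choose $0<s\le\inf\eps_k$ such that $|A(x)-A(y)|\le1/\Lambda$ whenever $\sfd(x,y)\le4s$, and put $\delta:=s/\Lambda$. Let $w$ be given by Lemma \ref{le:light} for $u^{k-1}$ and $s$. For large $m$, the map $R_mw\in\VV^n$ is $2^{-k-1}$-Lipschitz and within $\delta/8$ of $w$. We set $u^k:=u^{k-1}+R_mw$, and update all pairs by \eqref{eq:passive}. We require the sum of all later tolerances to be at most $\delta/8$.

Let $u$ be the limit map and $v:=v_j^k$. Suppose that $W$ is connected and $\diam u(W)\le\delta/2$. Then its images under $u^{k-1}+w$ and under $u^k$ have diameter at most $\delta$, and so $\diam W\le4s$. For $x\in W$ we have $\lip(v-A(x)\cdot u^k)\le2/\Lambda$ within distance $4s$ of $x$. Integrating along a geodesic, we find
\begin{equation}\label{eq:osc}
|v(x)-v(y)|\le2\delta+8s/\Lambda=10\delta\qquad\text{for all }x,y\in W.
\end{equation}

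Fix a smooth $\psi\ge0$ with compact support in $(-1,1)^n$ whose integer translates sum to $1$. Let $r:=\delta/(4\sqrt n)$. The cubes $Q_z:=r(z+(-1,1)^n)$, $z\in\mathbb Z^n$, have diameter $\delta/2$. The connected components $W$ of $u^{-1}(Q_z)$ are open, because $\SS$ is geodesic. Choose a point $x_W$ in each of them, and set
\[
\widetilde v_j:=\sum_z\sum_Wv(x_W)\,\psi(u/r-z)\,\mathbf 1_W.
\]
Near any point $x$, each $z$ contributes at most one term, the one with $x\in W$, and this term is a smooth function of $u$. Hence $\widetilde v_j\in\AA^\infty$. By \eqref{eq:osc}, $|\widetilde v_j-v|\le10\delta$ and
\[
|\partial\widetilde v_j(x)|=\frac1r\,\Big|\sum_z\sum_{W\ni x}\big(v(x_W)-v(x)\big)\nabla\psi\big(u(x)/r-z\big)\Big|\le C(n).
\]
Thus $(\widetilde v_j)$ has bounded energy and $\|\widetilde v_j-f_j\|_\infty\to0$. As before, its linear span is dense.
\end{proof}

\begin{remark}[The Laplacian]
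Let $\SS$ be a closed convex surface with a dense set of conical points. By \cite[Theorem 1.1]{DPhNun23}, if $\Delta f\in L^q$ with $q>2$, then the averages of $\Gamma(f)$ over small balls about a conical point tend to zero. If $\Gamma(f)$ is continuous, it therefore vanishes. So the only functions in $\AA$ with bounded Laplacian are the constants, and no algebra with property C is stable under $\Delta$.
\end{remark}

\section{Obstructions in the absence of curvature bounds}

We first observe that property C can fail in a space of constant dimension which satisfies all the hypotheses of \cite{ForSod26}.

\begin{example}[A weighted plane]
Let $\sigma_1,\sigma_2,\dots$ be the segments in $\R^2$ with rational endpoints, and let $\pp=\sum_ic_i\mathcal H^1|_{\sigma_i}$ be a probability measure with all $c_i>0$. Smooth functions satisfy P1, P2$'$ and P3 \cite[Example 2.1]{ForSod26}. The derivative of a Lipschitz function $f$ along $\sigma_i$ is bounded by $\lip f$, and hence, by relaxation, by $\Gamma(f)^{1/2}$. So restriction is continuous from $H^{1,2}$ to $W^{1,2}(\sigma_i)$. On the other hand, a function which vanishes on $\sigma_i$ has zero carr\'e du champ a.e.\ on $\sigma_i$. By the chain rule, the dimension is therefore constant and equal to $1$.

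Suppose that $F=(f_1,f_2)$ is bounded and Lipschitz, and that $G=(\Gamma(f_i,f_j))_{i,j}$ is continuous. Then $\det G=0$ everywhere. For $a\in\R^2$, the inequality
\[
|a\cdot(F(x)-F(y))|\le\int_{[x,y]}(a\cdot Ga)^{1/2}
\]
holds for rational $x,y$, hence for all $x,y$. Taking $a\in\ker G(x)$, we see that $\det\nabla F(x)=0$ wherever $F$ is differentiable. So $\oint f_1\de f_2=0$ along the boundary of the unit square. Under property C, this identity would extend by density to all pairs in $H^{1,2}$. It fails for a pair which agrees with the two coordinates on the square.
\end{example}

This measure is very degenerate. The next result shows that a different obstruction occurs in spaces which are bi-Lipschitz to Euclidean ones. It is based on the familiar failure of Kirszbraun's theorem for tripods: three points at mutual distance $1$ can have a center at distance $1/2$ in a metric space, while in the plane $1/\sqrt3$ is needed. We place tripods in the gaps of a Cantor set of positive measure. Measurable metrics of a similar kind were used for other purposes in \cite{Stu97,KosZho12}.

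\begin{theorem}\label{teo:cube}
There is a geodesic distance $\sfd$ on $Q=[0,1]^3$, bi-Lipschitz equivalent to the Euclidean one, such that $(Q,\sfd,\mathcal L^3)$ is infinitesimally Hilbertian of constant dimension $3$, and
\begin{enumerate}
\item[(i)] no linear subspace of $\Lip_b(Q)$ satisfies C;
\item[(ii)] no linear subspace of $\Lip_b(Q)$ satisfies both P1 and P2.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the distance.} We write points as $(x,z)\in\R^2\times\R$, and vectors as $w=(w',w_3)$. Let $e_1,e_2,e_3\in\R^2$ be the vertices of an equilateral triangle of side $1$ centered at the origin, so that $\sum e_j=0$ and $|e_j|^2=1/3$. Let $\mathbb L$ be the lattice generated by the differences $e_j-e_k$. Let $E\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$.

For each gap $(a,a+2\ell)$ of $E$ and each $y\in\ell\mathbb L$, we call the open segment from $(y+\ell e_j,a)$ to $(y,a+\ell)$ a \emph{leg of type $j$}. The legs are pairwise disjoint, because nonzero vectors of $\mathbb L$ have length at least $1$. Let $O_j$ be the set of points of the slabs $\{a<z<a+\ell\}$ which, within their horizontal plane, are strictly closer to the legs of type $j$ than to the other legs. The sets $O_j$ are open and disjoint, and they cover these slabs up to a null set. Define
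\[
g(w):=\begin{cases}|w|^2&\text{on }\{z\in E\},\\[2pt]11\,|w'+w_3e_j|^2+\frac{11}{40}\,w_3^2&\text{on }O_j,\\[2pt]4|w|^2&\text{elsewhere.}\end{cases}
\]
Let $\sfd$ be the infimum of $\int g(\dot\gamma)^{1/2}$ over Lipschitz curves in $Q$ with given endpoints. It is a geodesic distance, bi-Lipschitz equivalent to the Euclidean one. Every leg has $g$-length $\ell\sqrt{11/40}$.

\emph{Step 2: the Cheeger energy.} By bi-Lipschitz equivalence, $H^{1,2}=W^{1,2}(Q)$, and $|Df|$ is comparable to $|\nabla f|$. We claim that $|Df|^2=g^*(\nabla f)$, where $g^*$ is the dual quadratic form. This gives Hilbertianity and the dimension.

Lebesgue differentiation along lines shows that $(\lip f)^2\ge g^*(\nabla f)$ a.e.\ for Lipschitz $f$. By lower semicontinuity, $\CE(f)\ge\int g^*(\nabla f)$ on $H^{1,2}$. It remains to prove that $|Df|^2\le g^*(\nabla f)$ a.e. This is clear where $g$ is locally constant, hence a.e.\ on $\{z\notin E\}$.

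For a unit vector $(\xi,\sigma)\in\R^2\times\R$, let $\kappa$ be the midpoint between $\min_j\xi\cdot e_j$ and $\max_j\xi\cdot e_j$. Then $|\kappa|\le1$ and $|\kappa-\xi\cdot e_j|\le1/2$. Set
\[
\phi(x,z):=\xi\cdot x+\sigma\,\mathcal L^1(E\cap[0,z])+\kappa\dist(z,E).
\]
Consider the derivative of $\phi$ along a Lipschitz curve with velocity $w$. At almost every time at which $z\in E$, its modulus is at most $|w|$. In the gaps it is at most $2|w|$. On $O_j$ it equals
\[
|\xi\cdot(w'+w_3e_j)+(\kappa-\xi\cdot e_j)w_3|\le|w'+w_3e_j|+\tfrac12|w_3|\le g(w)^{1/2}.
\]
So $\phi$ is $1$-Lipschitz for $\sfd$, and $\nabla\phi=(\xi,\sigma)$ a.e.\ on $\{z\in E\}$. On this set we get, for $t\ge0$,
\[
|Df|\le t+|D(f-t\phi)|\le t+C\,|\nabla f-t(\xi,\sigma)|\qquad\text{a.e.}
\]
Letting $t(\xi,\sigma)$ range over a countable dense set gives $|Df|\le|\nabla f|$ a.e.\ on $\{z\in E\}$, as claimed.

\emph{Step 3: the obstruction.} Let $\eps=1/25$. Let $F:Q\to\R^2$ be Lipschitz, and differentiable at an interior point $p_0=(x_0,z_0)$ with $z_0\in E$ and $\|\nabla_xF(p_0)-I\|\le\eps$. We claim that the following is impossible:
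\begin{equation}\label{eq:short}
\Gamma(\xi\cdot F)\le(1+\eps)^2|\xi|^2\quad\text{for all }\xi\in\R^2,\text{ a.e.\ in a fixed neighborhood of }p_0.
\end{equation}
Since $g$ is constant near each leg, \eqref{eq:short} implies that $F$ stretches the legs near $p_0$ by a factor at most $1+\eps$. For $(y,a)$ near $p_0$ and $\ell$ small, we obtain
\begin{align*}
\sum_{j=2,3}e_j\cdot\big(F(y+\ell e_j,a)-F(y+\ell e_1,a)\big)&=\sum_{j=1}^3e_j\cdot\big(F(y+\ell e_j,a)-F(y,a+\ell)\big)\\
&\le(1+\eps)\,\ell\sqrt{33/40}<0.95\,\ell.
\end{align*}
Choose a sequence of gaps with $a\to z_0$ and $\ell\to0$, and integers $m\ge1$ such that $r:=m\ell\to0$ and $|a-z_0|\le r$. Let $y_0\in\ell\mathbb L$ be within distance $\ell$ of $x_0$. We average the last inequality over the points
\[
y=y_0+\ell k_2(e_2-e_1)+\ell k_3(e_3-e_1),\qquad0\le k_2,k_3<m.
\]
For the term of index $j$ on the left, the sum over $k_j$ telescopes. It leaves the difference of the values of $F$ at two points which are within $O(r)$ of $p_0$ and differ by $r(e_j-e_1)$. By differentiability, the average of the left-hand side is therefore
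\[
\ell\sum_{j=1}^3e_j\cdot\nabla_xF(p_0)e_j+o(\ell)\ge0.96\,\ell+o(\ell).
\]
This is a contradiction.

\emph{Step 4: conclusion.} Suppose that $\AA$ satisfies C. Choose $F_k\in\AA^2$ converging to $(x_1,x_2)$ in $H^{1,2}$, with gradients converging a.e. At almost every point $p_0$ of $\{z\in E\}$, all $F_k$ are differentiable and $\nabla_xF_k(p_0)\to I$. At almost every such point, the continuous Gram matrices of the $F_k$ also converge to $I$. By continuity, \eqref{eq:short} holds for large $k$, which contradicts Step 3.

Suppose now that $\AA$ satisfies P1 and P2, and choose the components of $F_k$ by applying P1 to $x_1$ and $x_2$. Their Cheeger energies converge to those of the limits, by lower semicontinuity and because $\CE\le\pCE$. So $F_k\to(x_1,x_2)$ in $H^{1,2}$. The form $\pCE-\CE$ is quadratic and nonnegative on $\AA$. It tends to zero on both components of $F_k$, hence on $\xi\cdot F_k$ for every $\xi$. This means that
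\[
\big(\lip(\xi\cdot F_k)\big)^2-\Gamma(\xi\cdot F_k)\to0\qquad\text{in }L^1.
\]
Along a subsequence, at almost every point $p_0$ of $\{z\in E\}$, we thus have $\nabla_xF_k(p_0)\to I$ and $\lip(\xi\cdot F_k)(p_0)\to1$ for all $\xi$ in a given finite net of the unit circle. If the net is fine enough and $k$ is large, $F_k$ is $(1+\eps)$-Lipschitz for $\sfd$ near $p_0$. Then \eqref{eq:short} holds, which again contradicts Step 3.
\end{proof}

\end{document}
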